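# Wasserstein Chance-Constrained Programming with Quadratic Uncertainty: The Worst-Case CVaR Model Has No Semidefinite Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case conditional value-at-risk (CVaR) approximation of a chance constraint that is quadratic in the uncertainty, under a 1-Wasserstein ambiguity set with ellipsoidal support. For a single constraint that is convex in the uncertainty, Gu and Wang described this model by linear matrix inequalities (LMIs). Under moment or 2-Wasserstein ambiguity the S-lemma makes convexity unnecessary, and we ask whether the same is true here. It is not. For almost every ellipsoidal shape in dimension at least 16, and for all samples, risk levels and radii, the CVaR feasible set has no semidefinite representation of any size once the support is large enough. For nearly round ellipsoids this holds even for convex quadratic losses. Among rational Wasserstein orders, only order 2 has a semidefinite representable dual constraint. On the positive side, $O(\eta^{-1/2})$ small LMIs per sample and constraint give a safe approximation that loses at most a factor $1+\eta$ in the radius.

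## 1 Introduction

### 1.1 Problem Setting

Consider the distributionally robust chance-constrained program

$$\min_{x\in S\subseteq\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi: f_t(x,\xi)\ge0,\ \forall t\in[T]\}\ge1-\epsilon, \tag{1}$$

where $\epsilon\in(0,1)$. Following Gu and Wang [1], let $Z_D$ be the set of all $x$ that satisfy the chance constraint. For $\alpha\in\mathbb R^T_{++}$ put

$$Z_C(\alpha)=\Big\{x\in\mathbb R^n:\ \sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_{1-\epsilon}\Big(\max_{t\in[T]}\{-\alpha_tf_t(x,\xi)\}\Big)\le0\Big\}, \tag{2}$$

where $\mathrm{CVaR}_{1-\epsilon}(\ell)=\inf_\beta\{\beta+\epsilon^{-1}\mathbb E_{\mathbb P}(\ell-\beta)_+\}$. The set $Z_C=\bigcup_\alpha Z_C(\alpha)$ is contained in $Z_D$. For $T=1$ the scaling plays no role and $Z_C$ is closed and convex. We assume the following throughout.

**(A1)** $f_t(x,\xi)=\sum_{j=1}^n x_jw_{tj}(\xi)$, where each $w_{tj}$ is a convex polynomial of degree at most two.

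**(A2)** The support is $\Xi=\{\xi\in\mathbb R^m:g_\Xi(\xi)\ge0\}$, where $g_\Xi(\xi)=R^2-(\xi-\xi_0)^\top W^{-1}(\xi-\xi_0)$, $W\succ0$ and $R>0$.

**(A3)** $\mathcal P$ consists of the distributions on $\Xi$ within 1-Wasserstein distance $\delta>0$ of the empirical distribution of $\zeta^1,\dots,\zeta^N\in\Xi$. The ground norm is Euclidean.

These are the data of [1, Proposition 4]. Together with Proposition 1 and Remark 5 there, that result describes $Z_C$ by LMIs when $T=1$, under the standing assumption that $f_t(x,\cdot)$ is convex. Convexity holds for $x\ge0$, but it can fail as soon as $x$ has a negative entry. Examples are a short position in a delta–gamma portfolio model and an upper bound on a convex quadratic cost.

The S-lemma handles every quadratic function on an ellipsoid, convex or not. So we ask: *does $Z_C$ have an exact LMI description when the sign of $x$ is unrestricted?*

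Our negative answers use one further assumption, which holds for almost every $W$ when $m\ge16$.

**(A4)** $m\ge16$, and the eigenvalues $\kappa_1\ge\dots\ge\kappa_m$ of $W$ satisfy $\kappa_8>\kappa_{m-7}$.

### 1.2 Literature Review

The scaled CVaR approximation of a joint chance constraint goes back to [2]. For ambiguity sets given by two moments, the authors of [3] obtained exact semidefinite programs for quadratic constraints of arbitrary curvature. For 2-Wasserstein balls, indefinite quadratic losses are treated in [4], and their worst-case CVaR in [5]. In these models the dual constraint compares two quadratic functions.

For 1-Wasserstein balls, strong duality holds in great generality [6, 7]. The finite reformulations in [6] require either a piecewise concave loss or a convex loss on all of $\mathbb R^m$. The CVaR approximation is studied in [8], and exact mixed-integer models for affine constraints are given in [9, 10]. Moment relaxations for Wasserstein problems are developed in [11], and strengthened relaxations for related nonconvex quadratic programs in [12]. We know of no work that either gives or rules out an exact LMI description under (A1)–(A3).

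The first convex semialgebraic sets without semidefinite representations were found by Scheiderer [13]. Later examples include separable quantum states [14] and copositive matrices [15]. We follow the strategy of [13] in the elementary form given by Fawzi [14], which builds on the factorization theorem of [16]. Lemmas 2 and 3 below are variants of their arguments.

Two features prevent a direct application of those results. First, our dual constraint differs from one covered by the S-lemma in a single function, $\|\xi-\zeta^i\|$, whose coefficient must be nonnegative. This calls for a nonnegative polynomial of a very special form that is not a sum of squares. Second, $Z_C$ is only a projection of the dual feasible set, and non-representability does not pass to projections.

### 1.3 Contributions, Structure, and Notations

1. We prove that, under (A4) and for large $R$, the set $Z_C$ has no semidefinite representation, even with auxiliary binary variables (Theorem 1). No complexity assumption is used. If $\kappa_1\le\frac43\kappa_m$, the same holds when only convex quadratic losses are allowed.
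2. We prove that, in the same setting, the dual constraint for a rational Wasserstein order $p\ge1$ is semidefinite representable if and only if $p=2$ (Theorem 2).
3. We give a safe semidefinite approximation of $Z_C(\alpha)$ for arbitrary quadratics and any $T$, with radius loss at most $1+\eta$ (Theorem 3).

Section 2 describes $Z_C(\alpha)$ by infinitely many LMIs. Section 3 shows that finitely many cannot suffice. Section 4 gives the approximation, and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\omega\|_H=(\omega^\top H\omega)^{1/2}$. The space of polynomials of degree at most two on $\mathbb R^m$ is $\mathcal Q$. For $g\in\mathcal Q$, $[g]$ is the symmetric matrix with $g(\xi)=(\xi,1)^\top[g](\xi,1)$. A *shadow* (spectrahedral shadow, or semidefinite representable set) is a set $\{x:\exists y,\ \mathcal A(x,y)\succeq0\}$, where $\mathcal A$ is an affine map into the symmetric matrices of some finite size. SOS means sum of squares. We use the standard fact that the SOS polynomials of degree at most four form a closed cone.

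## 2 Exact Reformulation

The following lemma combines the minimax equality of [17] with Wasserstein duality [7, Theorem 1]. The dual minimum is attained, because $\beta$ can be confined to the range of $\ell$ and $\delta>0$.

**Lemma 1** (Dual reformulation). *Let $\ell$ be continuous on $\Xi$. Then $\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_{1-\epsilon}(\ell)\le0$ if and only if there are $\beta\in\mathbb R$, $\lambda\ge0$ and $s\in\mathbb R^N_+$ with*

$$\epsilon\beta+\lambda\delta+\frac1N\sum_{i=1}^Ns_i\le0, \tag{3a}$$

$$\beta+s_i-\ell(\xi)+\lambda\|\xi-\zeta^i\|\ge0\qquad\forall\xi\in\Xi,\ i\in[N]. \tag{3b}$$

For a Wasserstein ball of order $p$, constraint (3b) is replaced by membership in the cone

$$K_p(\zeta)=\{(g,\lambda)\in\mathcal Q\times\mathbb R_+:\ g(\xi)+\lambda\|\xi-\zeta\|^p\ge0\ \ \forall\xi\in\Xi\}. \tag{4}$$

By the S-lemma [18], $g\in\mathcal Q$ is nonnegative on $\Xi$ if and only if $[g]\succeq\nu[g_\Xi]$ for some $\nu\ge0$. Hence $K_2(\zeta)$ is a shadow. Order 1 reduces to a one-parameter family of such conditions.

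**Proposition 1.** *We have $x\in Z_C(\alpha)$ if and only if there are $\beta\in\mathbb R$, $\lambda\ge0$ and $s\ge0$ that satisfy (3a) and, for all $i\in[N]$, $t\in[T]$ and $\rho>0$,*

$$\exists\,\nu\ge0:\quad\Big[\alpha_tf_t(x,\cdot)+\beta+s_i+\frac\lambda2\Big(\rho+\frac{\|\cdot-\zeta^i\|^2}{\rho}\Big)\Big]\succeq\nu[g_\Xi]. \tag{5}$$

*Proof.* Insert the identity $r=\inf_{\rho>0}\frac12(\rho+r^2/\rho)$ into (3b), and apply the S-lemma for each $(i,t,\rho)$. ∎

## 3 Non-Representability of the Worst-Case CVaR Approximation

In this section $T=1$, and $w_{11},\dots,w_{1n}$ is a basis of $\mathcal Q$. This is compatible with (A1): take $1$, the $\xi_j$, and the $(\xi_j+\xi_k)^2$ for $j\le k$. We identify $x$ with the polynomial $f=f_1(x,\cdot)$.

**Theorem 1.** *Assume (A4), and fix $\xi_0$, the samples, $\epsilon\in(0,1)$ and $\delta>0$. For all sufficiently large $R$:*

*(i) $Z_C$ is not a finite union of shadows.*

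*(ii) If $\kappa_1\le\frac43\kappa_m$, then $\{f\in Z_C:f\text{ is concave}\}$ is not a finite union of shadows.*

The proof has the following plan. A semidefinite representation yields SOS certificates built from finitely many functions (Lemma 2). Magnifying these near a point gives polynomial SOS certificates (Lemma 3). We construct a quartic that has no such certificate (Lemma 4), and then feasible points whose magnified dual slack reproduces it (Lemma 5). Lemmas 2 and 3 are proved in Appendix A.

**Lemma 2** (cf. [13, Theorem 3.4], [14, Theorem 7]). *Let $Z$ be a finite union of shadows. Let $L_\omega$ be linear functionals that are nonnegative on $Z$ and depend semialgebraically on $\omega$. Then there is a finite-dimensional space $U$ of semialgebraic functions such that, for every $x\in Z$, the function $\omega\mapsto L_\omega(x)$ is a sum of squares of elements of $U$.*

**Lemma 3.** *Let $U$ be a finite-dimensional space of real-analytic functions of $(z,b)$ near the origin. Suppose that $F_u$ is a sum of squares of elements of $U$ for every small $u>0$, and that $u^{-4}F_u(uz,u^2b)$ converges pointwise as $u\downarrow0$. Then the limit is an SOS polynomial.*

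The cubic Taylor term of a Euclidean distance is a linear form times a quadratic form. The next lemma shows that a cubic term of this kind is enough to destroy the SOS property.

**Lemma 4.** *There are a quadratic form $d$ and a polynomial $q$ of degree two on $\mathbb R^7$ such that the quartic form*

$$P(u,z)=\|z\|^4+u\,z_1d(z)+u^4q(z/u)$$

*is positive on $\mathbb R^8\setminus\{0\}$ and $P(1,\cdot)$ is not SOS.*

*Proof.* Use real variables $t,y_1,\dots,y_6$, and put

$$Y_1=y_1+\mathrm iy_2,\qquad Y_2=y_3+\mathrm iy_4,\qquad s=|Y_1|^2+|Y_2|^2,$$

$$\psi_1=t^2+2+\mathrm it,\qquad\psi_2=t^2-2+3\mathrm it.$$

Then $|\psi_1|^2=|\psi_2|^2=c(t):=(t^2+1)(t^2+4)$. Define

$$P_0=s^2+c+2\,\mathrm{Re}(Y_1^2\bar\psi_1)+2\,\mathrm{Re}(Y_2^2\bar\psi_2)+(y_5-y_1+2ty_2)^2+(y_6-3y_3+2ty_4)^2. \tag{6}$$

Clearly $P_0\ge(s-\sqrt c)^2\ge0$. Expanding gives

$$P_0=(t^2+s)^2+4t(y_2y_5+y_4y_6)+4(y_1^2-y_2^2-y_3^2+y_4^2)+(y_5-y_1)^2+(y_6-3y_3)^2+5t^2+4. \tag{7}$$

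Suppose that $P_0$ is SOS, and let $G^2$ be one of the squares. Then $\deg G\le2$. The quartic part of (7) does not involve $y_5$ or $y_6$, so neither does the quadratic part of $G$. On the subspace $y_3=y_4=y_6=0$ we can therefore write

$$G=G_0(t)+\gamma_0|Y_1|^2+\mathrm{Re}(\gamma_1Y_1^2)+\big(\text{terms linear in }(y_1,y_2,y_5)\big),$$

with $G_0(t)=G(t,0)$, $\gamma_0\in\mathbb R$ and $\gamma_1\in\mathbb C$.

For every real $t$, (6) vanishes at the two points of this subspace with $Y_1^2=-\psi_1(t)$ and $y_5=y_1-2ty_2$. These points differ by the sign of $(y_1,y_2,y_5)$. Averaging the two equations $G=0$ gives

$$G_0(t)=\mathrm{Re}(\gamma_1\psi_1(t))-\gamma_0\sqrt{c(t)}.$$

Since $c$ is not the square of a polynomial, $\gamma_0=0$. Thus $G_0\in\mathrm{span}\{t^2+2,\,t\}$. The same argument on $y_1=y_2=y_5=0$ gives $G_0\in\mathrm{span}\{t^2-2,\,t\}$. Hence $G_0$ is a multiple of $t$. So every square vanishes at the origin, which contradicts $P_0(0)=4$.

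By closedness of the SOS cone, for small $\gamma>0$ the polynomial

$$P_0+\gamma+(t^2+s+\gamma y_5^2+\gamma y_6^2)^2-(t^2+s)^2$$

is not SOS either. It is at least $\gamma$ everywhere. By (7), in the variables $z=(t,y_1,\dots,y_4,\sqrt\gamma\,y_5,\sqrt\gamma\,y_6)$ it has the form $\|z\|^4+z_1d(z)+q(z)$. Its homogenization is positive for $u\ne0$ and equals $\|z\|^4$ for $u=0$. ∎

We now normalize the model. By (A4) we can fix $\mu\in(\kappa_{m-7},\kappa_8)$. Put $H=W/\mu$ and $B=H-I$. Then $B$ has at least eight positive and eight negative eigenvalues. If $\kappa_1\le\frac43\kappa_m$, then $\|B\|\le\frac13$.

Substitute $\xi=\xi_0+RW^{1/2}\omega$ and divide all distances by $R\sqrt\mu$. The support becomes the Euclidean unit ball $\Omega$, and the ground norm becomes $\|\cdot\|_H$. The samples become $\theta a^i$ and the radius becomes $\theta\bar\delta$, where

$$\theta=1/R,\qquad a^i=W^{-1/2}(\zeta^i-\xi_0),\qquad\bar\delta=\delta/\sqrt\mu.$$

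In the next lemma, $e$ is a boundary point, $a$ is a sample, and $u$ is a length scale.

**Lemma 5.** *There are $\sigma\in(0,\frac14)$, a point $e_0\in\partial\Omega$ with $\|e_0\|_H=1$, an open neighborhood $\mathcal N$ of $(e_0,0,0)$ in $\partial\Omega\times\mathbb R^m\times\mathbb R$, and polynomials $g_{e,a,u}\in\mathcal Q$ depending continuously on $(e,a,u)\in\mathcal N$, with the following properties. Write*

$$r(\omega)=\|\omega-a\|_H,\qquad\rho=r(e),\qquad F_{e,a,u}=g_{e,a,u}+2\rho\,r.$$

*(i) $F_{e,a,u}\ge0$ on $\partial\Omega$, with equality only if $u=0$ and $\omega=e$.*

*(ii) $g_{e,a,u}(a)=0$ and $\nabla g_{e,0,0}(0)=-8\sigma He/\rho^2$. If $\|B\|\le\frac13$, every $g_{e,a,u}$ is concave.*

*(iii) For $(e,a,0)\in\mathcal N$, there is no finite-dimensional space $U$ of real-analytic functions on a neighborhood of $e$ in $\partial\Omega$ such that $F_{e,a,u}$ is a sum of squares of elements of $U$ for all small $u>0$.*

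*Proof.* Let $P,d,q$ be as in Lemma 4, and let $D$ be the symmetric matrix of $d$. All smallness conditions on $\sigma$ below depend only on $P$ and $B$. We separate the proof into three parts.

*Part 1: construction.* Pair eigenvectors of $B$ whose eigenvalues have opposite signs. This gives eight mutually orthogonal $B$-invariant planes, on each of which $B$ is indefinite.

In the first plane choose a unit vector $e_0$ with $e_0^\top Be_0=0$. Then $Be_0\ne0$ and $\|e_0\|_H=1$. For small $\sigma$, the other seven planes contain unit vectors on which the form of $B$ takes the seven eigenvalues of $\sigma D$. Let $V$ be their span. A suitable orthonormal basis identifies $V$ with $\mathbb R^7$ so that

$$z^\top Bz=\sigma d(z)\quad(z\in V),\qquad V\perp e_0,\qquad V\perp Be_0.$$

Let $V'=(V\oplus\mathbb Re_0)^\perp$. For $b\in V'$ put $\tau(b)=e_0^\top Bb$. The vector $b_0=Be_0/\|Be_0\|^2$ lies in $V'$, and $\tau(b_0)=1$.

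For $(e,a)$ near $(e_0,0)$, apply Gram–Schmidt to $e$, $H(e-a)$ and a fixed orthonormal basis of $\{e_0,Be_0\}^\perp$. This yields an orthogonal matrix $O$, analytic in $(e,a)$ and equal to $I$ at $(e_0,0)$, with $Oe_0=e$ and $OV\perp H(e-a)$. Write

$$\omega=O\big((1-h)e_0+z+b\big),\qquad h\in\mathbb R,\ z\in V,\ b\in V'.$$

The coordinates $z$ and $b$ are linear in $\omega$. On $\partial\Omega$ we have $2h=\|z\|^2+\|b\|^2+h^2$. Put

$$v(\omega)=\frac{(e-a)^\top H(e-\omega)}{\rho^2},\qquad\hat b=b+uz_1b_0,\qquad M=8\|B\|^2,$$

and define

$$F=-(r-\rho)^2+\tau(b)^2+M\|\hat b\|^2+4\sigma(v-uz_1)^2+\sigma u^4q(z/u)+\nu(1-\|\omega\|^2). \tag{8}$$

Here $\nu$ is chosen so that $F(a)=0$. Since $r^2\in\mathcal Q$, the function $g=F-2\rho r$ lies in $\mathcal Q$. It depends continuously on $(e,a,u)$, and $g(a)=0$.

For $a=0$ and $u=0$ we have $\nu=\rho^2-4\sigma$, $v=1-e^\top H\omega/\rho^2$, and

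$$g=-\|\omega\|_H^2+\tau(b)^2+M\|b\|^2+4\sigma(v^2-1)-\nu\|\omega\|^2.$$

This gives the gradient in (ii). At $e=e_0$, the quadratic part of $g$ is at most

$$\big(-2+\|B\|+9\|B\|^2+4\sigma(1+\|H\|^2)\big)\|\omega\|^2.$$

If $\|B\|\le\frac13$, this is at most $(-\frac23+12\sigma)\|\omega\|^2$. So (ii) holds for small $\sigma$ and $\mathcal N$.

*Part 2: a global bound at $(e,a,u)=(e_0,0,0)$.* On $\partial\Omega$ we have

$$r^2-1=\omega^\top B\omega=\sigma d(z)+b^\top B(2\omega-b),\qquad\|2\omega-b\|\le2,\qquad|d(z)|\le2\|D\|h.$$

Therefore $(r-1)^2\le(r^2-1)^2\le8\sigma^2\|D\|^2h^2+M\|b\|^2$. Moreover $v=h-\tau$, and $\tau^2+4\sigma(h-\tau)^2\ge2\sigma h^2$ because $4\sigma\le1$. For small $\sigma$ we obtain

$$F_{e_0,0,0}\ge(2\sigma-8\sigma^2\|D\|^2)h^2\ge\sigma h^2\quad\text{on }\partial\Omega. \tag{9}$$

*Part 3: the expansion at $e$.* Near $e$, the pair $(z,b)$ gives analytic coordinates on $\partial\Omega$. Assign weight 1 to $u$ and $z$, and weight 2 to $b$. Then $h=\frac12\|z\|^2$ up to terms of higher weight. Since $OV\perp H(e-a)$, neither $v$ nor $r-\rho$ has terms of weight below 2. So, on $\partial\Omega$,

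$$F_{e,a,u}=\Phi_{e,a}(u,z,b)+O(\Lambda^5),\qquad\Lambda=(u^4+\|z\|^4+\|b\|^2)^{1/4}. \tag{10}$$

Here $\Phi_{e,a}$ is a polynomial, homogeneous of weight 4, whose coefficients are continuous in $(e,a)$. The error bound is uniform near $(e_0,0)$, by joint analyticity.

At $(e_0,0)$, the weight-2 parts of $r-\rho$ and $v$ are $\tau+\frac\sigma2d$ and $\frac12\|z\|^2-\tau$. With $\hat\tau=\tau(\hat b)=\tau+uz_1$, formula (8) gives

$$\begin{aligned}\Phi_{e_0,0}&=-\sigma\tau d-\tfrac{\sigma^2}4d^2+M\|\hat b\|^2+\sigma(\|z\|^2-2\hat\tau)^2+\sigma u^4q(z/u)\\&=\sigma P(u,z)-\tfrac{\sigma^2}4d^2+M\|\hat b\|^2+4\sigma\hat\tau^2-\sigma\hat\tau\,(d+4\|z\|^2).\end{aligned} \tag{11}$$

Since $\frac M2\|\hat b\|^2\ge4\hat\tau^2$, completing the square in $\hat\tau$ yields

$$\Phi_{e_0,0}\ge\sigma P(u,z)-\tfrac{\sigma^2}4d^2-\tfrac{\sigma^2}{16}(d+4\|z\|^2)^2+\tfrac M2\|\hat b\|^2.$$

Setting $u=1$ and $\hat b=0$ in (11) gives $\Phi_{e_0,0}(1,z,-z_1b_0)=\sigma\big(P(1,z)-\frac\sigma4d(z)^2\big)$. By Lemma 4, we can therefore fix $\sigma$ so small that the following hold at $(e,a)=(e_0,0)$:

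(a) $\Phi_{e,a}$ is positive away from the origin.

(b) The quartic $z\mapsto\Phi_{e,a}(1,z,-z_1b_0)$ is not SOS.

Both conditions are open, so they hold for all $(e,a)$ near $(e_0,0)$.

By (a) and (10), there are $c_0,h_0>0$ such that $F_{e,a,u}\ge c_0\Lambda^4$ on the cap $\{h\le h_0\}$ for all parameters near $(e_0,0,0)$. On $\{h\ge h_0\}$, positivity follows from (9) and compactness after shrinking $\mathcal N$. This proves (i).

Finally, (10) gives $u^{-4}F_{e,a,u}(uz,u^2b)\to\Phi_{e,a}(1,z,b)$. If a space $U$ as in (iii) existed, this limit would be SOS by Lemma 3. Substituting $b=-z_1b_0$ would then contradict (b). ∎

It remains to realize these functions as slacks of valid inequalities for $Z_C$ itself.

*Proof of Theorem 1.* We again use three parts.

*Part 1: all samples.* Choose $e_*\in\partial\Omega$ near $e_0$ such that $(e_*,0,0)\in\mathcal N$, $\rho_*^2:=\|e_*\|_H^2>4\sigma$, and $e_*^\top H(a^i-a^j)\ne0$ whenever $a^i\ne a^j$. Number the samples so that $e_*^\top Ha^1\ge\dots\ge e_*^\top Ha^N$.

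Put $g=g_{e,\theta a^1,u}$, $\lambda=2\|e-\theta a^1\|_H$, and

$$F^i(\omega)=g(\omega)-g(\theta a^i)+\lambda\|\omega-\theta a^i\|_H.$$

Thus $F^1=F_{e,\theta a^1,u}$. We claim that there are a neighborhood $E$ of $e_*$ in $\partial\Omega$ and $\theta_0,u_0>0$ such that, for $e\in E$, $0<\theta<\theta_0$ and $0<u<u_0$,

$$g(\theta a^1)\le\dots\le g(\theta a^N),\qquad F^i\ge0\ \text{ on }\Omega\quad\forall i\in[N]. \tag{12}$$

Let $(e,\theta,u)\to(e_*,0,0)$. By Lemma 5(ii),

$$\frac{g(\theta a^j)-g(\theta a^i)}\theta\ \to\ \frac{8\sigma}{\rho_*^2}\,e_*^\top H(a^i-a^j).$$

The limit is positive if $i<j$ and $a^i\ne a^j$, which proves the ordering. If also $\omega\to e_*$, then

$$\frac{F^i(\omega)-F^1(\omega)}\theta\ \to\ \Big(2-\frac{8\sigma}{\rho_*^2}\Big)e_*^\top H(a^1-a^i).$$

This limit is positive unless $a^i=a^1$, in which case $F^i=F^1$. Hence $F^i\ge F^1\ge0$ on a fixed open cap around $e_*$, for all parameters close to $(e_*,0,0)$. On the rest of $\partial\Omega$, $F^i$ converges uniformly to $F_{e_*,0,0}$, which is positive there by Lemma 5(i). So $F^i\ge0$ on $\partial\Omega$.

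For $\omega\in\partial\Omega$, the function $y\mapsto F^i\big(\theta a^i+y(\omega-\theta a^i)\big)/y$ is affine on $(0,1]$ and nonnegative at $y=1$. Its limit at $y=0$ is nonnegative as well, because

$$\|\nabla g(\theta a^i)\|_{H^{-1}}\to8\sigma/\rho_*<2\rho_*=\lim\lambda.$$

Thus $F^i\ge0$ on $\Omega$, and (12) is proved.

*Part 2: feasible points and valid inequalities.* Let $k=\lceil\epsilon N\rceil$. Put $\pi_i=1/N$ for $i<k$ and $\pi_k=\epsilon-(k-1)/N>0$. Decrease $\theta_0$ so that $r(\omega):=\|\omega-\theta a^1\|_H\ge\theta\bar\delta/\pi_1$ on $\partial\Omega$ whenever $\theta<\theta_0$. Now fix any $R>1/\theta_0$.

For $e\in E$ and $0<u<u_0$, let $f_{e,u}$ be $g$ plus the constant for which

$$\sum_{i\le k}\pi_if_{e,u}(\theta a^i)=\lambda\theta\bar\delta. \tag{13}$$

Write $\varphi_i=f_{e,u}(\theta a^i)$, and take $\beta=-\varphi_k$ and $s_i=(\varphi_k-\varphi_i)_+$. For $\ell=-f_{e,u}$, the left side of (3b) is at least $F^i\ge0$. By the ordering in (12), the left side of (3a) equals $\lambda\theta\bar\delta-\sum_{i\le k}\pi_i\varphi_i=0$. Hence $f_{e,u}\in Z_C$. Under the hypothesis of (ii), $f_{e,u}$ is also concave.

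For $\omega\in\partial\Omega$, move mass $\theta\bar\delta/r(\omega)$ of the empirical distribution from $\theta a^1$ to $\omega$. The result is some $\mathbb P\in\mathcal P$. Apply the same move to the measure with masses $\pi_i$ at $\theta a^i$, $i\le k$. This gives a measure $\mathbb M$ of total mass $\epsilon$ with $0\le\mathbb M\le\mathbb P$. For every $f$ and $\beta$,

$$\epsilon\beta+\mathbb E_{\mathbb P}(-f-\beta)_+\ge-\int f\,d\mathbb M.$$

So $\int f\,d\mathbb M\ge0$ for all $f\in Z_C$. Multiplying by $r(\omega)/(\theta\bar\delta)$ shows that

$$L_\omega(f)=\frac{r(\omega)}{\theta\bar\delta}\sum_{i\le k}\pi_if(\theta a^i)+f(\omega)-f(\theta a^1)$$

is nonnegative on $Z_C$. These functionals are semialgebraic in $\omega$ and do not depend on $(e,u)$. By (13),

$$L_\omega(f_{e,u})=F_{e,\theta a^1,u}(\omega). \tag{14}$$

*Part 3: contradiction.* Suppose that the set in (i) or (ii) is a finite union of shadows. By Lemma 2 and (14), all the functions $F_{e,\theta a^1,u}$ with $e\in E$ and $0<u<u_0$ are sums of squares from one finite-dimensional space $U$ of semialgebraic functions on $\partial\Omega$. Finitely many semialgebraic functions are real-analytic on a common dense open subset [19]. Choosing $e\in E$ in that subset contradicts Lemma 5(iii). ∎

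**Remark 1.** A mixed-integer semidefinite model with bounded integer variables describes a finite union of shadows. Theorem 1 therefore excludes such models too. It extends to every $T$ by repeating the constraint. By [1], the convex members of $Z_C$ do have an LMI description, so part (ii) shows that the sign of the curvature is decisive.

**Remark 2.** The approximation can be harder to represent than the constraint it approximates. Let $\epsilon<1/N$, and let $R$ be so large that $\Xi$ contains the balls of radius $\delta/\epsilon$ around the samples. Then $f\in Z_D$ if and only if $f\ge0$ on these balls (cf. [9, 10]). Sufficiency is Markov's inequality. For necessity, move slightly more than mass $\epsilon$ to a violating point in the interior of a ball. So $Z_D$ is a shadow by the S-lemma, while under the hypotheses of Theorem 1 its subset $Z_C$ is not.

The same construction singles out order 2. The proof is in Appendix A.

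**Theorem 2.** *Assume (A4), and fix $\xi_0$, $\zeta\in\mathbb R^m$ and a rational $p\ge1$. For all sufficiently large $R$, the cone $K_p(\zeta)$ is a shadow if and only if $p=2$.*

## 4 Semidefinite Approximation

We return to arbitrary $T$, $m$, $W$ and $R$, and write $Z_C(\alpha;\delta)$ to display the radius. Let $\Delta$ be the diameter of $\Xi$. For $\eta\in(0,1]$ put

$$\phi=\operatorname{arsinh}\frac{\sqrt\eta}2,\qquad J=\Big\lceil\frac1\phi\operatorname{arsinh}\sqrt{\Delta/\delta}\Big\rceil,\qquad\rho_j=\delta\sinh^2(j\phi)\quad(j\in[J]).$$

Then $J=O(\eta^{-1/2}\log(2+\Delta/\delta))$. Let $\hat Z_\eta(\alpha)$ be the set of all $x$ for which there are $\beta\in\mathbb R$, $\lambda\ge0$ and $s\ge0$ such that

$$\epsilon\beta+(1+\eta)\lambda\delta+\frac1N\sum_{i=1}^Ns_i\le0 \tag{15}$$

and (5) holds for all $i\in[N]$, $t\in[T]$ and $\rho\in\{\rho_1,\dots,\rho_J\}$. This description uses $NTJ$ LMIs of size $m+1$.

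**Theorem 3.** *For every $\alpha\in\mathbb R^T_{++}$,*

$$Z_C(\alpha;(1+\eta)\delta)\subseteq\hat Z_\eta(\alpha)\subseteq Z_C(\alpha;\delta)\subseteq Z_D.$$

*Proof.* The first inclusion follows from Proposition 1, and the last is the usual CVaR bound.

For the second, let $r=\delta\sinh^2y\in[0,\Delta]$ with $y\ge0$. Choose $j\in[J]$ with $0\le j\phi-y\le\phi$. Then

$$0\le\rho_j-r=\delta\sinh(j\phi-y)\sinh(j\phi+y)\le2\delta\sinh\phi\,\sinh(j\phi)\cosh y=\sqrt{\eta\rho_j(r+\delta)}.$$

It follows that

$$\frac12\Big(\rho_j+\frac{r^2}{\rho_j}\Big)=r+\frac{(\rho_j-r)^2}{2\rho_j}\le\Big(1+\frac\eta2\Big)r+\frac{\eta\delta}2.$$

Let $(\beta,\lambda,s)$ certify $x\in\hat Z_\eta(\alpha)$. Put $\lambda'=(1+\eta/2)\lambda$ and $s_i'=s_i+\eta\lambda\delta/2$. By (5) and the last inequality, $(\beta,\lambda',s')$ satisfies (3b) for $\ell=\max_t\{-\alpha_tf_t(x,\cdot)\}$. By (15) it satisfies (3a). ∎

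**Example 1.** Let $m=N=T=1$, $\Xi=[-1,1]$, $\zeta^1=0$ and $\delta<\epsilon$. Take $f_1=x_1+x_2\xi^2$ with $x_2=-1$. Since $\xi^2\le|\xi|$, the worst-case CVaR of $\xi^2$ is at most $\delta/\epsilon$, and moving mass $\delta$ to $1$ attains this value. So $x\in Z_C$ if and only if $x_1\ge\delta/\epsilon$. The model of Theorem 3 accepts every $x_1\ge(1+\eta)\delta/\epsilon$.

Now apply system (24) of [1], which underlies the LMIs there, outside its convexity assumption. In the variables of [1] it reads $\delta|v|+q\le\epsilon\alpha$ and $1+|v|-x_1+\alpha\le q$, with $\alpha>0$ and $q\ge0$. This forces $x_1>1$ however small $\delta$ is. Without convexity, that system can thus be conservative by an unbounded factor.

## 5 Conclusion

The convexity assumption behind the LMI model of [1] cannot be removed by any other semidefinite formulation. For generic ellipsoids in dimension at least 16 that are large relative to the data, the 1-Wasserstein worst-case CVaR set with general quadratic uncertainty is not a spectrahedral shadow. An arbitrarily small increase of the radius is enough to obtain a safe semidefinite model of explicit size.

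Our argument does not decide the case $m<16$ or the case of small $R$. It also leaves open supports that violate (A4), in particular the Euclidean ball.

## Reference

1. Gu, Y., Wang, Y.: Distributionally robust joint chance-constrained programming with Wasserstein metric. arXiv:2103.04790 (2021)
2. Chen, W., Sim, M., Sun, J., Teo, C.P.: From CVaR to uncertainty set: Implications in joint chance-constrained optimization. Oper. Res. **58**(2), 470–485 (2010)
3. Zymler, S., Kuhn, D., Rustem, B.: Distributionally robust joint chance constraints with second-order moment information. Math. Program. **137**, 167–198 (2013)
4. Kuhn, D., Mohajerin Esfahani, P., Nguyen, V.A., Shafieezadeh-Abadeh, S.: Wasserstein distributionally robust optimization: Theory and applications in machine learning. arXiv:1908.08729 (2019)
5. Al Taha, F., Bitar, E.: Wasserstein distributionally robust risk-sensitive estimation via conditional value-at-risk. arXiv:2604.18546 (2026)
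6. Mohajerin Esfahani, P., Kuhn, D.: Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. Math. Program. **171**, 115–166 (2018)
7. Gao, R., Kleywegt, A.J.: Distributionally robust stochastic optimization with Wasserstein distance. Math. Oper. Res. **48**(2), 603–655 (2023)
8. Hota, A.R., Cherukuri, A., Lygeros, J.: Data-driven chance constrained optimization under Wasserstein ambiguity sets. American Control Conference, 1501–1506 (2019)
9. Chen, Z., Kuhn, D., Wiesemann, W.: Data-driven chance constrained programs over Wasserstein balls. arXiv:1809.00210 (2018)
10. Xie, W.: On distributionally robust chance constrained programs with Wasserstein distance. Math. Program. **186**, 115–155 (2021)
11. Zhang, S., Zhong, S.: Moment relaxations for data-driven Wasserstein distributionally robust optimization. arXiv:2505.19278 (2025)
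12. Burer, S., Anstreicher, K.: Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017 (2026)
13. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**(1), 26–44 (2018); arXiv:1612.07048
14. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575 (2019)
15. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
16. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**(2), 248–264 (2013)
17. Shapiro, A., Kleywegt, A.: Minimax analysis of stochastic problems. Optim. Methods Softw. **17**(3), 523–542 (2002)
18. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**(3), 371–418 (2007)
19. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)

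## Appendix A: Proofs

**Proof of Lemma 2.** It suffices to treat one nonempty shadow $\{x:\exists y,\ \mathcal A(x,y)\succeq0\}$ and then add the resulting spaces. Restrict $\mathcal A$ to the affine hull of $\{\mathcal A\succeq0\}$ and delete the common kernel. The LMI is then strictly feasible.

By semidefinite duality, for each $\omega$ there are $Y(\omega)\succeq0$ and $y_0(\omega)\ge0$ such that $L_\omega(x)=\langle Y(\omega),\mathcal A(x,y)\rangle+y_0(\omega)$ on this affine hull. These conditions are semialgebraic, so $Y$ and $y_0$ can be chosen as semialgebraic functions [19].

Let $U$ be spanned by $\sqrt{y_0}$ and the entries of $Y^{1/2}$. For feasible $(x,y)$,

$$L_\omega(x)=\big\|Y(\omega)^{1/2}\mathcal A(x,y)^{1/2}\big\|_F^2+y_0(\omega),$$

where $\|\cdot\|_F$ is the Frobenius norm. This is a sum of squares of elements of $U$. ∎

**Proof of Lemma 3.** Work on a connected neighborhood of the origin, and give $z$ weight 1 and $b$ weight 2. Filter $U$ by the lowest weight that occurs in the Taylor series. A basis $\phi_1,\dots,\phi_l$ adapted to this filtration has linearly independent lowest-weight parts $\phi_1^0,\dots,\phi_l^0$. These are polynomials, of weights $k_1,\dots,k_l$ say.

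Put $\phi_j^u(z,b)=u^{-k_j}\phi_j(uz,u^2b)$. Then $\phi^u\to\phi^0$ pointwise, and

$$u^{-4}F_u(uz,u^2b)=\phi^u(z,b)^\top G_u\,\phi^u(z,b)\qquad\text{for some }G_u\succeq0.$$

Choose $l$ points at which the vectors $\phi^0$ are linearly independent, and sum this identity over them. This shows that $\langle G_u,S_u\rangle$ is bounded, for matrices $S_u$ that converge to a positive definite limit. So $G_u$ is bounded, and a subsequence converges to some $G\succeq0$. The limit function equals $(\phi^0)^\top G\phi^0$, which is SOS. ∎

**Proof of Theorem 2.** The case $p=2$ is the S-lemma. Let $p\ne2$, put $\varsigma=\operatorname{sign}(p-2)$, and define

$$\chi(r,\rho)=\frac{2r^p-p\rho^{p-2}r^2+(p-2)\rho^p}{p\,|p-2|\,\rho^{p-2}}=\varsigma(r-\rho)^2+O(|r-\rho|^3).$$

Choose $C\ge1$ such that $|\chi(r,1)|\le C(r-1)^2$ for all values $r$ of $\|\cdot\|_H$ on $\partial\Omega$. Repeat the construction of Lemma 5 with three changes:

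- Choose $V$ so that $z^\top Bz=-\varsigma\sigma d(z)$.
- Replace the first two terms of (8) by $\chi(r,\rho)-\varsigma\tau(b)^2$.
- Take $M=(8C+2)\|B\|^2$.

In Part 2 we now have $\chi-\varsigma\tau^2+M\|b\|^2\ge\tau^2-8C\sigma^2\|D\|^2h^2$, so (9) still holds with its final bound $\sigma h^2$ for small $\sigma$. In Part 3 the new terms have weight-4 part

$$\varsigma\big(\tau-\tfrac{\varsigma\sigma}2d\big)^2-\varsigma\tau^2=-\sigma\tau d+\varsigma\tfrac{\sigma^2}4d^2.$$

Thus (11) changes at most in the sign of the term $\frac{\sigma^2}4d^2$. Statements (i) and (iii) of Lemma 5 follow as before.

For large $R$, the normalized sample $a$ is close enough to $0$ for these statements to apply to all $e$ near $e_0$. The function $F$ has the form $g+\lambda r^p$ with $g\in\mathcal Q$ and $\lambda>0$, and it is positive on $\partial\Omega$ for small $u>0$. Taking $\nu$ large in (8) makes it nonnegative on $\Omega$ without changing it on $\partial\Omega$. So $(g,\lambda)$ belongs to the normalized cone $K_p$.

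The functionals $L_\omega(g,\lambda)=g(\omega)+\lambda r(\omega)^p$ are nonnegative on this cone. They are semialgebraic in $\omega\in\partial\Omega$ because $p$ is rational. If the cone were a shadow, Lemma 2 and a generic choice of $e$ would contradict (iii), exactly as in Part 3 of the proof of Theorem 1. ∎
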